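# THE EXACT EXTENT OF SUPEREFFICIENCY IN NONPARAMETRIC FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

> Brown, Low and Zhao showed that over a Sobolev space of order $r$ the risk of a suitable estimator, divided by the minimax rate, tends to zero at every parameter point. We determine how this normalized risk $R_n$ can behave as a function of $n$. There is an explicit family of curves with two properties, each valid for all $n$ up to a polynomially small error. The risk of one adaptive estimator always lies below some curve of the family, and every curve of the family is forced on every estimator by some fixed parameter. It follows that $\sum_n R_n^{2r+1}/n$ can be bounded *uniformly* over a Sobolev ball. The exponent cannot be lowered, and we find the exact asymptotic minimax constant.
>
> We then characterize all bounded parameter sets on which a bound of this kind is possible. The examples include uniformly convex balls, Besov bodies and functions of bounded variation.

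**1. Introduction.** A minimax theorem concerns one sample size and all parameter values. A fixed parameter limit concerns one parameter value and all large sample sizes. In nonparametric problems the two can give very different impressions.

Suppose that $Z_i\sim N(\theta_i,1/n)$, $i\ge1$, are independent, and that $\theta$ lies in the Sobolev ball $\Theta(B)=\{\sum i^{2r}\theta_i^2\le B^2\}$. Let $R_n(\theta,\delta)$ be the squared error risk of an estimator sequence $\delta=\{\delta_n\}$, multiplied by $n^{2r/(2r+1)}$. Pinsker (1980) proved that the minimax value of $R_n$ has a positive limit. Yet Theorem 6.1 of Brown, Low and Zhao (1997) gives an estimator with

$$
R_n(\theta,\delta)\to0\qquad\text{for every fixed }\theta. \tag{1.1}
$$

Statement (1.1) is neither quantitative nor uniform. It does not say for how many sample sizes one parameter can remain difficult, or how difficult it can be at each of them. We answer these questions with exact constants. One consequence, with $p=2r+1$, is

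$$
\lim_{N\to\infty}\ \inf_\delta\ \sup_{\theta\in\Theta(B)}\ \sum_{n\ge N}\frac{R_n(\theta,\delta)^p}{n}
= p\left(\frac{\pi/p}{\sin(\pi/p)}\right)^{p}B^2 . \tag{1.2}
$$

A single estimator, which uses neither $r$ nor $B$, attains this value. It also attains Pinsker's constant and satisfies (1.1).

Section 2 explains informally where the exponent $p$ comes from. Section 3 fixes notation, and Section 4 discusses earlier work. Section 5 contains the main result, which consists of Theorem 5.1 and its converse, Theorem 5.2. Section 6 derives (1.2) and other exact constants.

Section 7 drops the Sobolev structure and gives a necessary and sufficient condition for summability on an arbitrary bounded parameter set. Section 8 finds the critical exponent in two further examples. Two proofs are deferred to the Appendix.

**2. A motivating example: one band of frequencies.** The calculation in this section is heuristic and is not used later. Let $\theta_i^2=v$ for $i\le d$ and $\theta_i=0$ otherwise, with $vd^p/p\approx B^2$. The best common shrinkage of the first $d$ observations has risk $dv/(1+nv)$. After normalization this is about

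$$
(pB^2)^{1/p}\,\frac{(nv)^{1-1/p}}{1+nv}.
$$

As a function of $\log n$ this is a bump of fixed shape, which can be placed arbitrarily far out by choosing $v$ small. That is why (1.1) is compatible with Pinsker's theorem.

Dividing $B^2$ among $m$ widely separated bands gives $m$ bumps, each of height proportional to $m^{-1/p}$. The integral of $R_n^p$ with respect to $\log n$ is therefore roughly unchanged. To obtain exact results one must allow the bumps to overlap, and must consider all estimators.

**3. The model and a family of curves.** Throughout, $r>0$, $p=2r+1$ and $\|\cdot\|$ is the $\ell^2$ norm. Estimators may be randomized. Write

$$
\rho_n(\theta,\delta)=E_\theta\|\delta_n-\theta\|^2,\qquad R_n(\theta,\delta)=n^{1-1/p}\rho_n(\theta,\delta).
$$

Lebesgue measure is denoted by $|\cdot|$. The letters $c,C$ denote positive constants that do not depend on $n$, $\theta$ or $\delta$.

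Let $\mathcal F(B)$ be the set of measurable $f\ge0$ on $(0,\infty)$ with $\int f^p\le pB^2$. Our curves are

$$
Tf(n)=n^{1-1/p}\int_0^\infty\frac{f(s)}{(1+ns)^2}\,ds,\qquad f\in\mathcal F(B). \tag{3.1}
$$

They are related to shrinkage by the identity

$$
\int_0^v\frac{ds}{(1+ns)^2}=\frac{v}{1+nv}. \tag{3.2}
$$

Hölder's inequality and its case of equality give, for every $n$,

$$
\max_{f\in\mathcal F(B)}Tf(n)=M(B):=(pB^2)^{1/p}\Big(\frac r{r+1}\Big)^{2r/p}. \tag{3.3}
$$

This is Pinsker's constant.

**4. Comments on earlier work.** Brown, Low and Zhao (1997) noted that the estimator of Efromovich and Pinsker (1984) satisfies (1.1) while attaining $M(B)$. The strongest extension of (1.1) known to us is Zhang (2005, Theorem 3.5). It covers Besov spaces with finite secondary index, and the convergence is uniform on sets that are compact in the Besov norm. Balls are not compact in that norm. Cai and Low (2005) treat superefficiency under local losses.

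Lower bounds at a fixed parameter, usually along a subsequence of sample sizes, have a long history. [See Birgé (1986), Barron and Hengartner (1998), Antos, Györfi and Kohler (2000) and Fraysse (2009).] Theorem 5.2 differs in holding at all sample sizes together and in matching the upper bound with constant one. Xu and Liang (2010) found a Pinsker-type constant for predictive risk, which is related to one particular average of estimation risks over sample sizes.

Several tools below are borrowed. The estimator of Section 5 is a penalized blockwise Stein rule of the kind studied by Cavalier and Tsybakov (2001), and Lemma 5.1 is a version of their oracle inequality. The use of Gaussian priors is Pinsker's. Section 7 uses Talagrand's chaining functionals and his theorem on uniformly convex bodies [Talagrand (2014), Section 4.1]. Pathak and Zhivotovskiy (2026) and Zadik (2026) relate Gaussian width to risks integrated over the noise level. Their results are the closest precedent for Theorem 7.1, and correspond to its case $r=1/2$, $q=1$.

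**5. Global superefficiency: the risk curves over Sobolev space.** Put $b_k=k(k+1)/2$. Let the subscript $(k)$ denote the block of $k$ coordinates $b_{k-1}<i\le b_k$. Define $\delta^*$ by

$$
\delta^*_{n(k)}=\left(1-\frac{k+k^{2/3}}{n\|Z_{(k)}\|^2}\right)^+Z_{(k)},\qquad k\ge1. \tag{5.1}
$$

Set $\varepsilon_n=n^{-1/(6p)}$.

THEOREM 5.1. *For every $\theta\in\Theta(B)$ there is an $f\in\mathcal F(B)$ such that*

$$
R_n(\theta,\delta^*)\le Tf(n)+C(1+B^2)\varepsilon_n\qquad\text{for all }n\ge1, \tag{5.2}
$$

*where $C$ depends only on $r$.*

PROOF. We first bound the risk in one block.

LEMMA 5.1. *Let $Y\sim N_k(\mu,I)$, $k\ge1$, and $m=\|\mu\|^2$. The estimator $\hat\mu=(1-(k+k^{2/3})/\|Y\|^2)^+Y$ satisfies*

$$
E\|\hat\mu-\mu\|^2\le(1+13k^{-1/3})\frac{km}{k+m}+4\exp(-k^{1/3}/64).
$$

PROOF. Put $u=k^{2/3}$, $S=\|Y\|^2$ and $\omega=km/(k+m)$. Define

$$
U(x)=\begin{cases}x-k,&x\le k+u,\\ k-(k^2-u^2)/x,&x>k+u.\end{cases}
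$$

This function is continuous and concave. The estimator is Lipschitz, and its unbiased risk estimate [Stein (1981)] is $U(S)+4(k+u)S^{-1}1\{S>k+u\}$. By Jensen's inequality the risk is at most

$$
U(k+m)+4P(S>k+u).
$$

The first term equals $m$ if $m\le u$, and $(km+u^2)/(k+m)$ otherwise. In both cases it is at most $(1+u/k)\omega=(1+k^{-1/3})\omega$.

If $m\ge u/2$, then $\omega\ge u/3$, so the second term is at most $12\omega/u\le12k^{-1/3}\omega$. If $m<u/2$, then for $0\le t\le1/4$,

$$
\log Ee^{t(S-k-m)}\le\frac{(k+2m)t^2}{1-2t}\le4kt^2 .
$$

The choice $t=u/(16k)$ gives $P(S>k+u)\le P(S-k-m>u/2)\le e^{-u^2/(64k)}$. □

Let $s_k=\|\theta_{(k)}\|^2/k$. Apply the lemma to $\sqrt n\,Z_{(k)}$ and sum over $k$ to get

$$
\rho_n(\theta,\delta^*)\le\sum_k\frac{(k-1)s_k}{1+ns_k}+14\sum_kk^{2/3}\min(s_k,1/n)+\frac Cn . \tag{5.3}
$$

Define $f(s)=\sum_{k\ge2}(k-1)1\{s<s_k\}$. By (3.2), the first sum in (5.3) equals $n^{-1+1/p}Tf(n)$.

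To see that $f\in\mathcal F(B)$, let $A_s$ be the union of the disjoint intervals $(b_{k-2},b_{k-1}]$ over those $k\ge2$ with $s_k>s$. Then $f(s)=|A_s|$. Since $x^{p-1}$ is increasing, $|A_s|^p\le p\int_{A_s}x^{p-1}dx$. Hence

$$
\int f^p\le p\sum_{k\ge2}s_k(k-1)b_{k-1}^{2r}\le p\sum_i i^{2r}\theta_i^2\le pB^2 .
$$

Finally take $K=\lceil n^{1/(2p)}\rceil$, so that $b_K\ge n^{1/p}/2$. Splitting the second sum in (5.3) at $K$ bounds it by

$$
K^{5/3}/n+K^{-1/3}b_K^{-2r}B^2\le C(1+B^2)\,n^{-1+1/p}\varepsilon_n .
$$

This proves (5.2). □

The next theorem shows that no curve in the family can be avoided. The parameter it provides does not depend on $n$.

THEOREM 5.2. *For every $f\in\mathcal F(B)$ and every estimator sequence $\delta$ there is a $\theta\in\Theta(B)$ such that, for all $n\ge1$,*

$$
R_n(\theta,\delta)\ge Tf(n)-2n^{-1/p}-2\{M(B)\,n^{-1/p}\log(100n^2)\}^{1/2}. \tag{5.4}
$$

PROOF. Put $v_i=|\{s:f(s)\ge i+1\}|$ for $i\ge1$. Let $G$ be the prior under which the $\theta_i$ are independent $N(0,v_i)$ variables. Since $i^{p-1}\le\int_i^{i+1}x^{p-1}dx$,

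$$
\sum_i i^{2r}v_i\le p^{-1}\int f^p\le B^2. \tag{5.5}
$$

At sample size $n$ the posterior coordinates are independent and normal, with variances $w_i=v_i/(1+nv_i)\le1/n$. Let $W_n=\sum_i w_i$.

The kernel in (3.2) is decreasing, so $w_i\ge\int_{\{f\ge i+1\}}(1+ns)^{-2}ds$. At least $f(s)-2$ indices $i\ge1$ satisfy $i+1\le f(s)$. This gives the first inequality in

$$
Tf(n)-2n^{-1/p}\le n^{1-1/p}W_n\le M(B). \tag{5.6}
$$

For the second, note that $n^{1-1/p}W_n=Tf_0(n)$, where $f_0(s)=\#\{i:v_i>s\}$. We have $f_0(s)^p\le p\sum_{i:v_i>s}i^{p-1}$. So $f_0\in\mathcal F(B)$ by (5.5), and (3.3) applies.

If all $v_i$ vanish, (5.6) already gives (5.4). Assume from now on that they do not.

We next show that the risk is rarely much below $W_n$. For $\xi\sim N(0,1)$, $a\in\mathbf R$ and $t,w\ge0$,

$$
Ee^{-t(a+\sqrt w\xi)^2}\le(1+2tw)^{-1/2}\le e^{-tw+t^2w^2}.
$$

Apply this to each coordinate, conditionally on the data and on any randomization. Together with Jensen's inequality, it gives

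$$
\int e^{-t\rho_n(\theta,\delta)}\,G(d\theta)\le\int E_\theta\, e^{-t\|\delta_n-\theta\|^2}\,G(d\theta)\le e^{-tW_n+t^2W_n/n}.
$$

Markov's inequality, optimized in $t$, yields $G\{\rho_n<W_n-x\}\le\exp(-nx^2/(4W_n))$. Therefore

$$
\rho_n(\theta,\delta)\ge W_n-2\{W_n\log(100n^2)/n\}^{1/2}\quad\text{for all }n, \tag{5.7}
$$

except on a set of prior probability at most $\sum_n(100n^2)^{-1}=\pi^2/600<1/60$.

It remains to show that $G(\Theta(B))\ge1/60$. Let $X=\sum i^{2r}(\theta_i^2-v_i)$ and $\sigma^2=EX^2$, which is positive and finite. Since $E(\xi^2-1)^2=2$ and $E(\xi^2-1)^4=60$, independence gives $EX^4\le15\sigma^4$. Hölder's inequality then gives $E|X|\ge\sigma/\sqrt{15}$. On the other hand,

$$
E|X|=2EX^-\le2\sigma\,G(X\le0)^{1/2}.
$$

Thus $G(X\le0)\ge1/60$, and by (5.5) the event $X\le0$ implies $\theta\in\Theta(B)$.

Some $\theta\in\Theta(B)$ therefore satisfies (5.7). By (5.6) it satisfies (5.4). □

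The error in (5.4) is $O(\varepsilon_n)$. The two theorems together show that $\delta^*$ is nearly minimax for a whole class of criteria at once.

COROLLARY 5.1. *There is a $C=C(r,B)$ with the following properties.*

(i) *For every $\theta\in\Theta(B)$ and every $\delta$ there is a $\theta'\in\Theta(B)$ with $R_n(\theta',\delta)\ge R_n(\theta,\delta^*)-C\varepsilon_n$ for all $n$.*

(ii) *Let $\Phi$ be a coordinatewise nondecreasing, subadditive map from nonnegative sequences to $[0,\infty]$. Then each of*

$$
\inf_\delta\sup_{\Theta(B)}\Phi(\{R_n(\theta,\delta)\}),\qquad
\sup_{\Theta(B)}\Phi(\{R_n(\theta,\delta^*)\}),\qquad
\sup_{\mathcal F(B)}\Phi(\{Tf(n)\})
$$

*exceeds each of the others by at most $\Phi(\{C\varepsilon_n\})$.*

PROOF. For (i), apply Theorem 5.2 to the function given by Theorem 5.1. For (ii), apply $\Phi$ to (5.2), to (5.4) and to (i), after moving the errors to the larger side. The first quantity is also trivially at most the second. □

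We do not claim that the exponent in $\varepsilon_n$ is the best possible.

**6. Global superefficiency: exact constants.** If $\Phi$ is evaluation at one sample size, Corollary 5.1 and (3.3) give Pinsker's theorem. More generally, let $\Phi(x)=\sum_{n\ge N}\lambda_nx_n$, where $\lambda_n\ge0$ and $\sum\lambda_n=1$. By $L^p$ duality, the minimax value of this average risk is

$$
(pB^2)^{1/p}\left\|\sum_{n\ge N}\frac{\lambda_nn^{1-1/p}}{(1+ns)^2}\right\|_{L^{p/(p-1)}(ds)}+O(\varepsilon_N),
$$

uniformly in the weights.

The next theorem contains (1.2). Put

$$
\kappa=\frac{\pi/p}{\sin(\pi/p)} .
$$

THEOREM 6.1. *As $N\to\infty$,*

$$
\inf_\delta\sup_{\theta\in\Theta(B)}\sum_{n\ge N}\frac{R_n(\theta,\delta)^p}{n}=p\kappa^pB^2+O(\varepsilon_N). \tag{6.1}
$$

*The same formula holds for $\delta^*$ in place of the infimum, and $\delta^*$ satisfies* (1.1). *For every $\delta$ there is a $\theta\in\Theta(B)$ such that $\sum_n R_n(\theta,\delta)^q/n=\infty$ for all $0<q<p$.*

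PROOF. Put

$$
\phi(y)=e^{-y/p}f(e^{-y}),\qquad \psi(t)=\frac{e^{(1-1/p)t}}{(1+e^t)^2}.
$$

A change of variables gives $\int_{\mathbf R}\phi^p=\int_0^\infty f^p$ and

$$
Tf(e^t)=(\psi*\phi)(t),\qquad \int_{\mathbf R}\psi=\int_0^\infty\frac{x^{-1/p}}{(1+x)^2}\,dx=\kappa . \tag{6.2}
$$

Since $|(\log\psi)'|\le2$, the function $\psi*\phi$ varies by a factor of at most $e^{2/n}$ on $[\log n,\log(n+1)]$. So, uniformly in $f$,

$$
\sum_{n\ge N}\frac{Tf(n)^p}{n}=(1+O(1/N))\int_{\log N}^\infty(\psi*\phi)^p .
$$

By Young's inequality the integral is at most $\kappa^ppB^2$.

To approach this bound, let $\phi$ equal $(pB^2/L)^{1/p}$ on $[\log N,\log N+L]$ and vanish elsewhere. At points of this interval farther than $\sqrt L$ from both ends,

$$
\psi*\phi\ge(pB^2/L)^{1/p}\int_{-\sqrt L}^{\sqrt L}\psi . \tag{6.3}
$$

Letting $L\to\infty$ shows that the supremum of the integral is exactly $\kappa^ppB^2$.

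Now apply Corollary 5.1 with $\Phi(x)=(\sum_{n\ge N}x_n^p/n)^{1/p}$, for which $\Phi(\{\varepsilon_n\})=O(\varepsilon_N)$. This proves (6.1) and its analogue for $\delta^*$.

The convolution of $\psi\in L^{p/(p-1)}$ with $\phi\in L^p$ vanishes at infinity. Thus (1.1) follows from (5.2).

For the last assertion take $\phi(y)=c(y\log^2y)^{-1/p}1\{y\ge2\}$, with $c$ so small that $f\in\mathcal F(B)$. For $t\ge3$ we have $(\psi*\phi)(t)\ge\phi(t)\int_0^1\psi$. Theorem 5.2 gives a $\theta$ with

$$
R_n(\theta,\delta)\ge c'\{\log n\,(\log\log n)^2\}^{-1/p}
$$

for all large $n$. The series then diverges for every $q<p$. □

In units of Pinsker's constant, the limit in (6.1) is $\kappa^p(1+1/r)^{2r}M(B)^p$. For $r=1$ this is about $7.07\,M(B)^3$.

One can also ask how large the risk can be kept throughout a long range of sample sizes.

THEOREM 6.2. *Let $N,N'\to\infty$ so that $L=\log(N'/N)\to\infty$ and $L=o(N^{1/6})$. Then*

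$$
\inf_\delta\sup_{\theta\in\Theta(B)}\ \min_{N\le n\le N'}R_n(\theta,\delta)\sim\kappa\,(pB^2/L)^{1/p},
$$

*and $\delta^*$ attains this value asymptotically.*

PROOF. The upper bound follows from Theorem 6.1, since $\sum_{N\le n\le N'}1/n\ge L$.

For the lower bound, let $\phi$ be constant on $[\log N-\sqrt L,\log N'+\sqrt L]$ and zero elsewhere, with $\int\phi^p=pB^2$. As in (6.3), $Tf(n)\ge(\kappa-o(1))(pB^2/L)^{1/p}$ throughout the range. The error in (5.4) is $O(\varepsilon_N)=o(L^{-1/p})$ there. □

REMARK. Summability cannot be replaced by a common rate of decay in (1.1). Let $h(n)\to0$, and enlarge $h$ if necessary so that $h(n)\ge\varepsilon_n$. Choose $n_k\uparrow\infty$ with $\sum h(n_k)^{1/2}<\infty$. Let $\phi$ be a small multiple of $\sum h(n_k)^{1/2}1_{[\log n_k-1,\log n_k]}$. For any $\delta$, Theorem 5.2 gives a $\theta$ with $R_{n_k}(\theta,\delta)/h(n_k)\to\infty$.

Since $B$ is arbitrary and the model is translation invariant, such points are dense in the Sobolev space. Thus the possibility raised at (6.7) of Brown, Low and Zhao (1997) does not occur.

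**7. Global superefficiency: arbitrary parameter spaces.** Now let $\Theta\subset\ell^2$ be any nonempty set of diameter at most $D$. The number $r$ serves only to specify the normalization of $R_n$. For $1\le q<\infty$ put

$$
V_q(\Theta)=\inf_\delta\sup_{\theta\in\Theta}\Big(\sum_{n\ge1}R_n(\theta,\delta)^q/n\Big)^{1/q},
$$

and put $V_\infty(\Theta)=\inf_\delta\sup_\theta\sup_nR_n(\theta,\delta)$. Finiteness of $V_\infty$ means that the rate $n^{-2r/(2r+1)}$ can be attained uniformly.

For $0<\beta\le\infty$ define

$$
\Gamma_\beta(\Theta)=\inf_{\{\mathcal N_k\}}\ \sup_{\theta\in\Theta}\ \big\|\{2^{kr}\operatorname{dist}(\theta,\mathcal N_k)\}_{k\ge0}\big\|_{\ell^\beta}.
$$

The infimum is over sequences of nonempty sets $\mathcal N_k\subset\ell^2$ with at most $2^{2^k}$ points. This is the version of Talagrand's functional $\gamma_{1/r,\beta}$ defined by nets.

THEOREM 7.1. *Let $1\le q\le\infty$ and $\beta=2q/p$. There is a $C=C(r,q,D)$ such that*

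$$
V_q(\Theta)\le C\{1+\Gamma_\beta(\Theta)^{2/p}\},\qquad
\Gamma_\beta(\Theta)^{2/p}\le C\{1+V_q(\Theta)\}. \tag{7.1}
$$

*If these quantities are finite and $q<\infty$, an estimator achieving the first bound can be chosen so that $R_n$ is uniformly bounded and* (1.1) *holds on $\Theta$.*

PROOF. The second inequality is proved in the Appendix. For the first we use a penalized likelihood estimator, as in Barron and Cover (1991).

Take nets for which the supremum defining $\Gamma_\beta$ is finite. For $t\in\bigcup\mathcal N_k$ let $\ell(t)=2^{k+1}$, where $k$ is the first index with $t\in\mathcal N_k$. Then $\sum_te^{-\ell(t)}\le1$.

Let $\Lambda(t)=n\sum Z_it_i-n\|t\|^2/2$. Under $\theta$, the difference $\Lambda(t)-\Lambda(\theta)$ is normal with mean $-n\|t-\theta\|^2/2$ and variance $n\|t-\theta\|^2$. Hence

$$
E_\theta\sum_t\exp\Big\{\frac{n\|t-\theta\|^2}8+\frac{\Lambda(t)-\Lambda(\theta)}2-\ell(t)\Big\}\le1 .
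$$

In particular $\sum_t e^{\Lambda(t)/2-\ell(t)}$ is almost surely finite, so $\Lambda(t)/2-\ell(t)$ has a maximizer $\delta_n$.

Keep only the term $t=\delta_n$, and bound its criterion below by that of a fixed point $t_0$. Jensen's inequality gives $\rho_n(\theta,\delta)\le2\|t_0-\theta\|^2+8\ell(t_0)/n$. With $d_k=\operatorname{dist}(\theta,\mathcal N_k)$, it follows that

$$
R_n(\theta,\delta)\le16Q_n,\qquad Q_n=n^{1-1/p}\min_k(d_k^2+2^k/n).
$$

Let $k(n)$ be the least $k$ with $d_k^2\le2^k/n$. Then $Q_n\le2^{k(n)+1}n^{-1/p}$. If $k(n)=k\ge1$, then $n>x_k:=2^{k-1}/d_{k-1}^2$, and

$$
2^kx_k^{-1/p}=2\,(2^{(k-1)r}d_{k-1})^{2/p}.
$$

This settles the case $q=\infty$. For $q<\infty$, group the terms by the value of $k(n)$ and use $\sum_{n>x}n^{-1-q/p}\le Cx^{-q/p}$. The result is

$$
\sum_nQ_n^q/n\le C+C\sum_k(2^{kr}d_k)^{\beta},
$$

which proves the first inequality.

Finally, $Q_n\le2Q_m$ for $n/2\le m\le n$. So $Q_n^q\le C\sum_{m\ge n/2}Q_m^q/m$, which gives the last assertion. □

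As a consequence, a uniform rate on a ball that is uniformly convex of power type can always be improved at every point. No basis or coordinate structure is required.

THEOREM 7.2. *Let $\Theta$ be a closed bounded subset of $\ell^2$ which is the unit ball of a norm $\|\cdot\|_*$ on its linear span. Suppose that for some $2\le\beta<\infty$ and $\eta>0$, and all $x,y$ in that span,*

$$
\Big\|\frac{x+y}2\Big\|_*^\beta+\eta^\beta\|x-y\|_*^\beta\le\frac{\|x\|_*^\beta+\|y\|_*^\beta}2. \tag{7.2}
$$

*If $V_\infty(\Theta)<\infty$, then $V_{\beta p/2}(\Theta)<\infty$, and some estimator satisfies* (1.1) *on $\Theta$.*

The proof is given in the Appendix.

**8. Two examples with a sharp exponent.** Let $\theta_{[j]}=(\theta_i:2^j\le i<2^{j+1})$ for $j\ge0$. For $2/p<u\le\infty$ and $0<\beta\le\infty$ define the Besov body

$$
\mathcal B_{u,\beta}=\{\theta:\|\{a_j\}\|_{\ell^\beta}\le1\},\qquad a_j=2^{j(r+1/2-1/u)}\|\theta_{[j]}\|_{u}.
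$$

THEOREM 8.1. *For $1\le q<\infty$, $V_q(\mathcal B_{u,\beta})$ is finite if and only if $q\ge\beta p/2$.*

PROOF. For necessity, fix $m$ and put $a=m^{-1/\beta}$. On the levels $1\le j\le m$ let the coordinates be $\pm a2^{-jp/2}$, with independent fair signs. Set all other coordinates to zero. This prior is supported on $\mathcal B_{u,\beta}$.

Put $n_j=2^{jp}/a^2$. For $n_j/2<n\le n_j$, each coordinate on level $j$ has $n\theta_i^2\le1$, and so has Bayes risk at least $c/n_j$. The prior mean of $R_n$ is then at least $ca^{2/p}$. These $m$ ranges are disjoint, and each has $\sum1/n\ge1/2$. Jensen's inequality gives $V_q^q\ge cm^{1-2q/(\beta p)}$, which is unbounded in $m$ if $q<\beta p/2$.

For sufficiency we may enlarge the body so that $\beta=2q/p$ and $2/p<u<2$. Then $\tau=1/u-1/2$ lies in $(0,r)$. We use the entropy bound of Schütt (1984), extended to $u<1$ in Edmunds and Triebel (1996, Section 3.2.2). It says that the unit ball of $\ell_u^d$ can be covered by $2^m$ Euclidean balls of radius

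$$
C\{\log(ed/m)/m\}^\tau\quad(1\le m\le d),\qquad C2^{-m/(2d)}d^{-\tau}\quad(m\ge d).
$$

Consequently, for any $\gamma>\tau$ and any real $m>0$, at most $2^m$ balls of radius $C_\gamma d^{-\tau}(d/m)^\gamma$ suffice. When $m<1$ we use the single center $0$.

Fix $k$, and give level $j$ the allowance $m_j=2^{k-\epsilon|j-k|}$. Only $O(k+1)$ levels have $m_j\ge1$. On each of these, round $a_j$ up to a multiple of $2^{-k}$ and use the covering of the corresponding $\ell_u$ ball. Approximate the other levels by zero. The resulting net has logarithmic cardinality $O((k+1)^2+\sum_j m_j)=O(2^k)$. It can therefore serve as $\mathcal N_{k+k_0}$ for a fixed $k_0$, the earlier nets being $\{0\}$.

The error on level $j$ is at most

$$
C(a_j+2^{-k})\,2^{-kr}\,2^{(\gamma-r)(j-k)+\gamma\epsilon|j-k|}.
$$

Use a fixed $\gamma\in(\tau,r)$ for $j\ge k$ and a fixed $\gamma>r$ for $j<k$, and take $\epsilon>0$ small. The triangle inequality gives

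$$
2^{kr}\operatorname{dist}(\theta,\mathcal N_{k+k_0})\le C\sum_j2^{-c|j-k|}a_j+C2^{-k}. \tag{8.1}
$$

Convolution with $2^{-c|j|}$ is bounded on $\ell^\beta$ for every $\beta>0$. Hence $\Gamma_\beta<\infty$, and Theorem 7.1 applies. □

The second example contains all monotone functions from $[0,1]$ to $[0,1/2]$. Its norm is not separable, so smooth functions are not dense in it. We identify $L^2[0,1]$ with $\ell^2$ through the sine basis, so that the observations form the usual white noise model.

THEOREM 8.2. *Let $r=1$, and let $\Theta$ consist of the functions $F$ on $[0,1]$ with $|F(0)|+\mathrm{TV}(F)\le1$. For $1\le q<\infty$, $V_q(\Theta)$ is finite if and only if $q\ge3$.*

PROOF. The class contains the Sobolev ball $\Theta(1/\pi)$ of order one. Necessity therefore follows from Theorem 6.1.

For sufficiency, let $F_j$ be the piecewise linear interpolant of $F$ at the multiples of $2^{-j}$. Then $F_j\to F$ in $L^2$, and the derivatives $F_j'$ form a dyadic martingale with $L^1$ norms at most $1$.

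The weak type inequality of Burkholder (1966) states that the square function $S=\{\sum_j(F'_{j+1}-F'_j)^2\}^{1/2}$ of such a martingale satisfies $|\{S>x\}|\le C/x$. Take $u=3/4$, which exceeds $2/p$. By Minkowski's inequality,

$$
\sum_j\|F'_{j+1}-F'_j\|_{L^u}^2\le\|S\|_{L^u}^2\le C .
$$

The difference $F_{j+1}-F_j$ is a combination of $2^j$ tent functions with disjoint interiors. Normalize these in $L^2$ and call the coefficients $\theta_{[j]}$. Then $a_j=\|F'_{j+1}-F'_j\|_{L^u}/\sqrt{12}$, so $\sum a_j^2\le C$.

Different levels are not orthogonal, but (8.1) used only the triangle inequality between levels. The affine part $F_0$ can be approximated within $2^{-2k}$ by a net of logarithmic cardinality $O(k+1)$. Thus (8.1) holds again. So $\Gamma_\beta(\Theta)<\infty$ for all $\beta\ge2$, and Theorem 7.1 completes the proof. □

## APPENDIX

**Deferred proofs.**

PROOF OF THE SECOND INEQUALITY IN (7.1). Let $\delta$ be an estimator for which the supremum in the definition of $V_q$ has a finite value $V$. We construct nets from $\delta$.

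Given data of sample size $2^{j+1}$, $j\ge0$, choose $n$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$. Add noise to simulate sample size $n$, and apply $\delta_n$. Call this estimator $\tilde\delta_j$. Its unnormalized risk $e_j(\theta)$ is the average of $\rho_n(\theta,\delta)$ over these $n$. By Jensen's inequality, $\|\{2^{j(1-1/p)}e_j\}\|_{\ell^q}\le2V$.

Put $m_j(\theta)=\lfloor2^je_j(\theta)\rfloor+1$ and $S_j=m_0+\dots+m_j$. The sequence $2^{-j/p}S_j$ is the convolution of $2^{-j/p}m_j$ with a geometric sequence. Hence

$$
\|\{2^{-j/p}S_j(\theta)\}\|_{\ell^q}\le C(1+V)\qquad\text{for all }\theta\in\Theta. \tag{A.1}
$$

Suppose $A\subset\Theta$ has diameter at most $\Delta$, and $m_j=m$ on $A$. We claim that $A$ can be split into at most $2\exp(2^{j+1}\Delta^2)$ sets of squared diameter at most $64m2^{-j}$.

To see this, put $\epsilon^2=m2^{-j}$ and consider points $t\in A$ at mutual distances greater than $4\epsilon$. The events $E_t=\{\|\tilde\delta_j-t\|\le2\epsilon\}$ are disjoint, and $P_t(E_t)\ge3/4$ by Markov's inequality. For a fixed $t_0\in A$, the Cauchy–Schwarz inequality gives

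$$
9/16\le P_t(E_t)^2\le P_{t_0}(E_t)\exp(2^{j+1}\Delta^2).
$$

So there are at most $2\exp(2^{j+1}\Delta^2)$ such points. The balls of radius $4\epsilon$ about a maximal family cover $A$, which proves the claim.

Now construct nested partitions of $\Theta$ with weighted cells. At stage $-1$ the only cell is $\Theta$, with weight $1/2$. At stage $j$, split each cell $A$ of stage $j-1$ by the value $m$ of $m_j$, and then as in the claim. Give each resulting cell the weight

$$
w(A)\,2^{-m-2}\exp\{-2^{j+1}(\operatorname{diam}A)^2\},
$$

where $w(A)$ is the weight of $A$. The children of $A$ have total weight at most $w(A)/2$. So the weights over all stages sum to at most $1$.

The exponent $2^{j+1}(\operatorname{diam}A)^2$ is at most $2D^2$ for $j=0$, and at most $256m_{j-1}$ afterwards. Therefore the stage $j$ cell containing $\theta$ has weight at least $2^{-C_0S_j(\theta)}$, where $C_0$ depends only on $D$.

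Let $\mathcal N_k$ contain one point from each cell, of any stage, whose weight is at least $2^{-2^k}$. This set is nonempty and has at most $2^{2^k}$ points. The distance $d_k=\operatorname{dist}(\theta,\mathcal N_k)$ is always at most $D$, and

$$
d_k^2\le64S_j2^{-j}\qquad\text{when }2^k\ge C_0S_j .
$$

On the range $C_0S_j\le2^k<C_0S_{j+1}$ it follows that

$$
(2^{kr}d_k)^{2/p}\le C\,2^{k(1-1/p)}S_{j+1}^{1/p}\,2^{-j/p}.
$$

The right side grows geometrically in $k$. Its $\ell^q$ norm over this range is thus at most $C2^{-j/p}S_{j+1}$. Similarly, the range $2^k<C_0S_0$ contributes at most $CS_0$. These ranges exhaust all $k$, since $S_j\uparrow\infty$. By (A.1), $\Gamma_\beta^{2/p}\le C(1+V)$. □

PROOF OF THEOREM 7.2. By Theorem 7.1 it suffices to show that $\Gamma_\infty<\infty$ implies $\Gamma_\beta<\infty$. This geometric step is Talagrand's theorem. We include a proof covering all $r>0$, following the interpolation and contraction method of van Handel (2018).

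For some $H>0$ and all $k\ge0$, the set $\Theta$ is covered by $2^{2^k}$ balls of radius $H2^{-kr}$. In particular it is compact, and $\|\cdot\|_*$ is lower semicontinuous on it. Put $t_k=\lambda2^{kr}$, where $2H\lambda/\eta=2^{-r-1}$. For $x\in\Theta$ and $k\ge-1$, let $y_k(x)$ attain

$$
K_k(x)=\min_{y\in\Theta}\{\|y\|_*^\beta+t_k^\beta\|x-y\|^\beta\}\in[0,1].
$$

Put $a_k(x)=t_k\|x-y_k(x)\|\in[0,1]$. Using $y_k(x)$ as a competitor in $K_{k-1}$ gives $K_k-K_{k-1}\ge(1-2^{-r\beta})a_k^\beta$. Hence

$$
\sum_{k\ge0}a_k(x)^\beta\le(1-2^{-r\beta})^{-1}. \tag{A.2}
$$

Suppose $A\subset\Theta$ has diameter at most $\Delta$, and $a_k\le a$ on $A$. For $x,x'\in A$ let $z$ be the midpoint of $y_k(x)$ and $y_k(x')$. It lies within $\Delta+a/t_k$ of both $x$ and $x'$. By minimality, both $\|y_k(x)\|_*^\beta$ and $\|y_k(x')\|_*^\beta$ are at most $\|z\|_*^\beta+(t_k\Delta+a)^\beta$. So (7.2) gives

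$$
\eta\|y_k(x)-y_k(x')\|_*\le t_k\Delta+a .
$$

Thus $y_k(A)$ lies in a translate of $\eta^{-1}(t_k\Delta+a)\Theta$. Covering that translate splits $A$ into at most $2^{2^k}$ sets $A'$ with

$$
t_k\operatorname{diam}A'\le2a+2^{-r-1}(t_k\Delta+a)\le3a+\tfrac12t_{k-1}\Delta .
$$

Start with the single cell $\Theta$ at stage $-1$. At stage $k\ge0$, split each cell according to which of $2^k$ equal subintervals of $[0,1]$ contains $a_k$, and then split it as above. Let $D_k(x)$ be $t_k$ times the diameter of the stage $k$ cell containing $x$. Then

$$
D_k(x)\le3\{a_k(x)+2^{-k}\}+\tfrac12D_{k-1}(x).
$$

By (A.2), the $\ell^\beta$ norm of $\{D_k(x)\}$ is bounded uniformly in $x$.

Stage $k$ has at most $\prod_{i=0}^k2^{i+2^i}\le2^{2^{k+2}}$ cells. Take one point from each to form $\mathcal N_{k+2}$, and put $\mathcal N_0=\mathcal N_1=\{0\}$. This gives $\Gamma_\beta(\Theta)<\infty$. □

## REFERENCES

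ANTOS, A., GYÖRFI, L. and KOHLER, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83** 91–100.

BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800–1825.

BIRGÉ, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

BURKHOLDER, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* **37** 1494–1504.

CAI, T. T. and LOW, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

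CAVALIER, L. and TSYBAKOV, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

EDMUNDS, D. E. and TRIEBEL, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge Univ. Press.

EFROMOVICH, S. and PINSKER, M. S. (1984). Self learning algorithm of nonparametric filtration. *Avtomat. i Telemekh.* **11** 58–65.

FRAYSSE, A. (2009). Why minimax is not that pessimistic. arXiv:0902.3311.

PATHAK, R. and ZHIVOTOVSKIY, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

SCHÜTT, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* **40** 121–128.

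STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

VAN HANDEL, R. (2018). Chaining, interpolation and convexity II: The contraction principle. *Ann. Probab.* **46** 1764–1805.

XU, X. and LIANG, F. (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli* **16** 543–560.

ZADIK, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

ZHANG, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
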